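# Source Detection via Superspreaders in Scale-Free Random Graphs

Claude

*Autonomous unpublished manuscript*

## 1 Main Body

### 1.1 Problem Formulation

Fix $\tau\in(2,3)$, $\beta\in(0,1]$ and $p\in[0,1)$. Let $G$ be the Chung–Lu graph [5] with power-law exponent $\tau$. Each vertex $v\in\{1,\dots,n\}$ has weight $w_v=(n/v)^{1/(\tau-1)}$, and each pair $uv$ is an edge independently with probability $q_{uv}=\min\{1,w_uw_v/n\}$. We write $w(A)$ for the total weight of a set $A$.

A susceptible-infected (SI) epidemic starts at time 0 from a uniformly random source $s$. In each step, an edge from an infected to a susceptible vertex transmits with probability $\beta$. Equivalently, edges have independent geometric *delays* in $\{1,2,\dots\}$, and the infection time of $v$ is $t_v=d(s,v)$, where $d$ is the distance defined by the delays. An edge of delay 1 is *fast*. Each vertex is independently and permanently *silent* (asymptomatic) with probability $p$.

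After the epidemic ends, the algorithm is given an independent uniformly random vertex $h$. It has the two queries of [1, 2]. A contact query returns the set of neighbors of a vertex. A test query returns $t_v$ unless $v$ is silent. The algorithm knows $n,\tau,\beta,p$, and it may query or return only $h$ and vertices that it has seen in a contact list. Vertex names are randomly permuted, so they do not reveal weights. The cost is $c_{cont}n_{cont}+c_{test}n_{test}$, where $n_{cont}$ and $n_{test}$ count the queries.

We define $P(Success)$ as the probability of returning $s$, conditionally on the event $\mathcal E=\{t_h<\infty\}$. The probability of $\mathcal E$ is bounded away from 0, because the vertices above a large constant weight span a graph containing a supercritical Erdős–Rényi graph of linear size.

Shamsaie, Salehkaleybar and Thiran [1] proposed saving expensive tests by spending cheap contact queries, and they observed large savings on power-law trees. We determine how far this can go on $G$. Let
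$$\nu=\frac{(\tau-2)^2}{\tau-1}<\frac12,$$
and let $\omega=\omega(n)$ tend to infinity arbitrarily slowly.

- With $\exp(\omega\sqrt{\log n})$ tests in two rounds and $n^\nu(\log n)^{O(1)}$ contact queries, one can achieve $P(Success)\ge1-p-o(1)$ (Theorem 1).
- With $\exp(\sqrt{\log n}/\omega)$ tests, $P(Success)=o(1)$, even if the graph and all delays are known (Theorem 2).
- With $n^{o(1)}$ tests and $n^{\nu-\varepsilon}$ contact queries, for any fixed $\varepsilon>0$, $P(Success)=o(1)$ (Theorem 3).

In this sense the test complexity is $\exp(\Theta(\sqrt{\log n}))$, and one algorithm attains it together with the best possible contact exponent. For $\tau=2.5$, that exponent is $1/6$.

### 1.2 Proposed Method

We use the notation
$$\alpha=\tau-2,\quad M=n^{1/(1+\alpha)},\quad K=n/M=M^\alpha,\quad L=\log n,\quad \ell=\sqrt L,\quad R=\lceil(\log L)^2\rceil .$$
Thus $M$ is the largest weight and $K^\alpha=n^\nu$. Fix $\gamma\in(\alpha,1)$ so close to $\alpha$ that
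$$\kappa:=\gamma+(1-\alpha)\gamma^2/(1-\gamma)<1+\alpha .$$
We may assume $\omega\le\log\log L$. Write $\lfloor x\rfloor_2$ for the largest power of two not exceeding $x$, and set $Q=\lfloor e^{\omega\ell}\rfloor_2$. Let $V_x=\{v:x\le w_v<2x\}$ and $D_x=\{v:c_1x\le\deg v\le C_1x\}$. The constants $c_1,C_1$ and $r_0$ are chosen in the proofs.

Our method, Hub Intersection Search (HIS), tests a random panel of hubs and keeps those that were infected early. Their infectors appear repeatedly in their contact lists, so they can be found without being tested. The same operation then recovers earlier generations. Very large hubs appear in many lists by chance, and we remove them by deleting the neighbors of a random *guard*.

**Algorithm 1** HIS algorithm

```
prepare uniform samplers for the classes D_x                  (Lemma 4)
for t = 1,...,R and each power of two z in [K/(2Q^5), M/Q^5] do
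    x ← ⌊min{ n/(zQ^4), (z/Q^4)^(1/α) }⌋₂
    draw ⌈Q²n/(xz)⌉ sentinels from D_x and test them          (round 1)
    draw guards g from D_{xQ³} and g' from D_{⌊M/Q⌋₂}
    S_{t+1} ← sentinels that report a time ≤ t+1
    for k = t, t-1, ..., 1 do
        r ← ⌈L⌉ if k ≥ t-2, and r ← r₀ otherwise
        S_k ← vertices with at least r neighbors in S_{k+1}
        if k = t then delete g and its neighbors from S_k
        if k = t-1 or t-2 then delete g' and its neighbors from S_k
        if |S_k| > Q³ then go to the next pair (t,z)
        delete from S_k the vertices of degree above
            M/Q^4 (if k ≥ t-1) or K^((1+γ)/2) (if k ≤ t-2)
        mark as suspects all vertices on paths v_0,...,v_i with
            v_0 in S_k, i ≤ R, and deg v_j ≤ L²Q^(γ^j) for all j
    end for
end for
test all suspects and return one that reports time 0          (round 2)
```

The scale $\sqrt{\log n}$ has an informal explanation. Suppose two hubs have degrees of order $y$ that differ by a constant factor. When their infections reach the largest hubs, the two outbreaks differ in size by a factor $\exp(\Theta(L/\log y))$. Detecting the smaller one takes that many tests. Exhaustive search back from a hub of degree $y$ takes $y^{O(1)}$ tests. The two costs balance at $\log y=\sqrt L$.

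### 1.3 Theoretical Results

The constants $c,C>0$ depend only on the fixed parameters and may change between occurrences. An event holds *w.h.p. on $\mathcal E$* if the probability that $\mathcal E$ occurs without it tends to 0. For $x\ge1$, summation gives
$$|\{v:w_v\ge x\}|\le nx^{-1-\alpha},\qquad \sum_{w_v\ge x}w_v\le Cnx^{-\alpha},\qquad \sum_{w_v\le x}w_v^2\le Cnx^{1-\alpha},\tag{1}$$
and $|V_x|\ge cnx^{-1-\alpha}$ when $x\le M/2$.

#### 1.3.1 The graph and the growth of the epidemic

**Lemma 1.** The following hold w.h.p.

(i) For all $v$ and $x\ge1$, the vertex $v$ has at most $C(w_vx^{-\alpha}+L)$ neighbors of weight at least $x$.

(ii) Whenever $1\le x\le M/2$, $w_vx\le n$ and $w_vx^{-\alpha}\ge L^2$, the vertex $v$ has fast edges to at least $cw_vx^{-\alpha}$ non-silent vertices of $V_x$.

(iii) Any two vertices of weight at most $x$ have at most $C((x/K)^{1+\alpha}+L)$ common neighbors.

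(iv) Let $\delta=\delta(n)$ and $r=r(n)$ be given. For every nonempty $S$ with $(\delta|S|)^r\le n^{-3}$, fewer than $|S|$ vertices $u\notin S$ have $r$ neighbors $v\in S$ with $w_uw_v\le\delta n$.

(v) At least $cn$ vertices of $V_1$ are isolated, and all delays are at most $n$.

*Proof.* Parts (i)–(iii) concern polynomially many sums of independent indicators, whose means follow from (1). In (iii) the mean is at most $\sum_v\min\{1,xw_v/n\}^2\le C(x/K)^{1+\alpha}$. Chernoff's bound proves all three.

If (iv) fails, there are disjoint sets $S,S'$ of some size $i$ such that every vertex of $S'$ has $r$ such edges to $S$. This has probability at most $n^{2i}(\delta i)^{ri}\le n^{-i}$.

Each vertex of $V_1$ is isolated with probability at least $c$, and the covariances are $O(1/n)$. Chebyshev's inequality and the geometric tail of the delays give (v). ∎

Taking $x=1$ in (i) and (ii) shows that $\deg v\le C(w_v+L)$, and that $\deg v\ge cw_v$ when $w_v\ge L^2$. We can therefore choose $c_1,C_1$ so that
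$$V_x\subseteq D_x\subseteq\{v:cx\le w_v\le Cx\}\qquad(x\ge L^3).$$

Let $I_k=\{v:t_v\le k\}$, $Z_k=w(I_k)$ and $\Delta_k=w(I_k\setminus I_{k-1})$. Let $\mathcal F_k$ record $s$ and, for each $u\in I_{k-1}$, the edges at $u$ of delay at most $k-t_u$, together with their delays.

Given $\mathcal F_k$, distinct pairs remain independent. A pair with an endpoint outside $I_k$ is an edge with probability at most $q_{uv}$, and a pair with no endpoint in $I_{k-1}$ has its original law. The same facts hold when we explore the balls $B(v,k)=\{u:d(v,u)\le k\}$ around any fixed vertex.

In particular, each $v\notin I_k$ is infected at time $k+1$ with probability at most $Z_kw_v/n$, independently of the others. A union bound for the weights above $x$ and Markov's inequality for the rest give
$$P(\Delta_{k+1}>x\mid\mathcal F_k)\le CZ_kx^{-\alpha}.\tag{2}$$
Now suppose that $Z_k\le K$ and $1\le x\le M/2$. Then $|V_x\cap I_k|\le K/x=o(|V_x|)$. So each $u$ infected at time $k$ has in expectation at least $cw_ux^{-\alpha}$ fast edges to $V_x\setminus I_k$, and
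$$P(\text{no vertex of }V_x\text{ is infected at time }k+1\mid\mathcal F_k)\le\exp(-c\Delta_kx^{-\alpha}).\tag{3}$$

**Lemma 2.** W.h.p. on $\mathcal E$, the time $k^*=\min\{k:Z_k>K\}$ is $O(\log L)$, and:

(a) $Z_{k-i}\le LZ_k^{\gamma^i}$ for $0\le i\le k\le k^*$;

(b) $Z_k\le3\Delta_k$ whenever $k\le k^*$ and $Z_k\ge L$;

(c) $Z_0\le L$, and $Z_{k+1}\le(LZ_k)^{1/\alpha}$ for all $k\le R$.

*Proof.* Let $\lambda=\sqrt{\log L}$, and explore $G$ breadth-first from $s$, ignoring delays. Until $V_\lambda$ is seen, each explored vertex misses it with conditional probability at most $\exp(-c\lambda^{-\alpha})$. A component with fewer than $\lambda$ vertices contains $h$ with probability $o(1)$. Hence, w.h.p. on $\mathcal E$, we see $V_\lambda$ after exploring at most $\lceil\lambda\rceil$ vertices. By Markov's inequality, the path found has delay at most $\log L$ w.h.p. Thus $\sigma=\min\{k:\Delta_k\ge\lambda\}$ is at most $\log L$.

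By (3), the probability that $\Delta_{k+1}\ge\Delta_k^{1/\gamma}$ fails for the first time at $k=\sigma+i<k^*$ is at most $\exp(-c\lambda^{\gamma^{-i}(1-\alpha/\gamma)})$. These bounds sum to $o(1)$. It follows that $k^*=O(\log L)$ and that $Z_k\le\sigma\lambda+2\Delta_k$ for $\sigma\le k\le k^*$. Since $Z_k\le\sigma\lambda=o(L)$ for $k<\sigma$, we obtain (a) and (b). Part (c) follows from (1) and (2). ∎

**Lemma 3.** Let $k$ be a stopping time, and let $a\to\infty$ with $a\le\log\log L$. W.h.p., if $k<\infty$, then for all $j\ge0$,
$$\log Z_{k+j}\le\alpha^{-j}(\log Z_k+Ca),\tag{4}$$
$$\log\Delta_{k+j}\ge\alpha^{-j}(\log\Delta_k-Ca)\qquad\text{if }\Delta_k\ge L\text{ and }Z_{k+j}\le K.\tag{5}$$
If $u\ne s$ is an $\mathcal F_k$-measurable vertex infected at time $k$, then (4) also holds for the epidemic in $G-u$.

*Proof.* By (2), the inequality $Z_{k+i+1}\le(e^{a+i}Z_{k+i})^{1/\alpha}$ fails with probability at most $Ce^{-a-i}$. By (3), the inequality $\Delta_{k+i+1}\ge(e^{-a-i}\Delta_{k+i})^{1/\alpha}$ fails for the first time at step $i$ with probability at most $\exp(-ce^{a+i})$. Here the right side lies in $[1,M/2]$ by induction and the hypotheses of (5). Now iterate, using $\sum_i\alpha^i(a+i)\le Ca$. In $G-u$, the set infected by time $k$ is $I_k\setminus\{u\}$, and (2) applies from then on. ∎

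#### 1.3.2 Performance of HIS

**Lemma 4.** W.h.p. on $\mathcal E$, after $K^\alpha L^{O(1)}$ contact queries we can draw independent uniform samples from $D_x$ for every power of two $x\in[KL^3,M/L]$. Each sample costs $L^{O(1)}$ contact queries and fails with probability at most $n^{-2}$.

*Proof.* Let $x_0=2\lfloor L^{3/(1-\alpha)}\rfloor_2$. As in Lemma 2, breadth-first search from $h$ sees $V_{x_0}$ after at most $x_0$ queries. It therefore queries a vertex of degree at least $c_1x_0$ within $O(x_0^2)$ queries.

From this vertex we walk through $D_{2x_0},D_{4x_0},\dots$, each time querying random neighbors until one lies in the next class. By Lemma 1(ii), a fraction at least $cx^{-\alpha}$ of the neighbors lies in the next class $D_x$. After $K^\alpha L^{O(1)}$ queries we have two distinct vertices of $D_y$, where $y$ is the smallest scale in the stated range.

Call two scales $x,y$ in this range *linked* if $nL\le xy\le nL^5$. Take distinct $u,u'\in D_y$, and list $u$, $u'$ and their common neighbors. The list contains $D_x$, because pairs whose weight product is at least $n$ are always adjacent. By Lemma 1(iii), its size is at most $C(y/K)^{1+\alpha}\le L^{O(1)}|D_x|$. Rejection sampling from it gives uniform samples of $D_x$, and in particular two distinct ones.

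Any two consecutive scales $x,2x$ are linked to a common scale near $nL^2/x$. Hence all $O(L)$ scales are reached. ∎

**Theorem 1.** For every $\omega\to\infty$, there is an algorithm with two rounds of tests,
$$n_{test}\le\exp(\omega\sqrt{\log n})\qquad\text{and}\qquad n_{cont}\le n^\nu(\log n)^{O(1)},$$
whose tested vertices include $s$ w.h.p. on $\mathcal E$. It achieves $P(Success)\ge1-p-o(1)$.

*Proof.* We show that HIS makes $Q^{O(1)}$ tests. Dividing $\omega$ by a constant then gives the stated bound.

*Step 1: cost.* Considering $z\ge K$ and $z\le K$ separately gives $KL^3\le x\le M/Q^4$, so Lemma 4 covers all the samples. Since $K^{1+1/\alpha}=n$, we have $n/(xz)=Q^{O(1)}$. Enumerating the paths from one vertex of $S_k$ examines at most $L^{O(R)}Q^{1/(1-\gamma)}=Q^{O(1)}$ vertices. So everything after the preparation takes $Q^{O(1)}$ queries. We stop if the preparation exceeds its budget. All sentinels can be drawn before any test, so two rounds suffice.

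*Step 2: a chain of generations.* Let $k_0$ and $t$ be the first times at which $Z_k\ge e^\ell$ and $Z_k\ge K/Q^5$, respectively. Put $J=t-k_0$ and $a=\sqrt\omega$. By Lemma 2,
$$t=O(\log L),\qquad Z_{k_0+1}\le e^{C\ell},\qquad Z_t\le M/Q^5 .$$
Define $\mu_i=a^2\alpha^{-3i}$, $\theta_0=Z_{k_0}$ and $\theta_{i+1}=(\theta_i/\mu_i)^{1/\alpha}$. For $1\le i\le J$, let $T_{k_0+i}$ be the set of vertices of weight at least $\theta_i$ infected at time $k_0+i$. We have $\log\theta_i\ge\alpha^{-i}(\log Z_{k_0}-Ca)$. Together with (4), this gives
$$|T_{k_0+i}|\le Z_{k_0+i}/\theta_i\le\exp(Ca\alpha^{-i}).\tag{6}$$

By (3) and Lemma 2(b), $T_{k_0+1}$ is nonempty w.h.p. Let $1\le i<J$. Given $\mathcal F_{k_0+i}$, each vertex of $T_{k_0+i}$ has in expectation at least $c\mu_i$ fast edges to $V_{\theta_{i+1}}\setminus I_{k_0+i}$. Since $\sum_i\exp(Ca\alpha^{-i}-c\mu_i)=o(1)$, Chernoff's bound shows that w.h.p.
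$$\text{every vertex of }T_{k_0+i}\text{ has at least }c\mu_i\text{ neighbors in }T_{k_0+i+1}\quad(1\le i<J).\tag{7}$$

In particular $T_t\ne\emptyset$, so $\theta_J\le M$ and $\alpha^{-J}\le C\ell$. On the other hand, (4) and $\log Z_t\ge cL$ give $\alpha^{-J}\ge c\ell$. Hence the right side of (6) is at most $Q$. The bound in (7) always exceeds $r_0$, and it exceeds $\lceil L\rceil$ for $i\ge J-2$.

*Step 3: sentinels.* Consider the iteration with this $t$ and with $z=\lfloor Z_t\rfloor_2$. Given $\mathcal F_t$, the expected number of vertices of weight at least $cx$ in $I_{t+1}$ is at most $Cz/x+Czx^{-\alpha}$. Since $|D_x|\ge cnx^{-1-\alpha}$, Markov's inequality gives $|S_{t+1}|\le LQ^2$ w.h.p.

Each $v\in T_t$ has $z/Q\le w_v\le2z$, so $w_vx\le n$ and $w_vx^{-\alpha}\ge Q^3$. By Lemma 1(ii), it has fast edges to at least $cQ^3$ non-silent vertices of $D_x$. These form a fraction at least $czx/(Qn)$ of $D_x$. Until $\lceil L\rceil$ of them have been drawn, each draw finds a new one with at least half that probability. So, except with probability $e^{-cQ}$, the vertex $v$ has $\lceil L\rceil$ neighbors in $S_{t+1}$.

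*Step 4: guards.* Let $T$ be a set of at most $2Q$ vertices, and let $KL^3\le y\le M/Q$. By Lemma 1(i), a uniform vertex of $D_y$ lies in $T$ or is adjacent to $T$ with probability at most
$$\frac{C(w(T)y^{-\alpha}+QL)}{ny^{-1-\alpha}}\le\frac{Cw(T)y}{n}+\frac{CL}{Q^\alpha}.$$
This is $o(1)$ for $g$ with $T=T_t$, and for $g'$ with $T=T_{t-1}\cup T_{t-2}$. Thus w.h.p. the guards delete no vertex of the relevant sets $T_k$.

*Step 5: the sets $S_k$ stay small.* A vertex that survives $g$ has weight at most $Cn/(xQ^3)$, and one that survives $g'$ has weight at most $CKQ$. The sentinels have weight at most $Cx$, and the vertices kept in $S_t$ and $S_{t-1}$ have weight at most $CM/Q^4$. So for $k=t,t-1,t-2$, Lemma 1(iv) applies with $\delta=L/Q^3$ and $r=\lceil L\rceil$.

For $k\le t-3$, the weights in $S_{k+1}$ are at most $CK^{(1+\gamma)/2}$. Lemma 1(iv) then applies with $\delta=K^{-(1-\gamma)/3}$ and a sufficiently large constant $r_0$.

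In both cases $|S_k|\le2|S_{k+1}|$ at the size check. Hence $|S_k|\le2^RLQ^2\le Q^3$, and the iteration is not abandoned.

*Step 6: reaching the source.* The degree limits delete no vertex of $T_k$, because $Z_t\le M/Q^5$ and $Z_{t-2}\le LK^\gamma$. By Steps 2–4 and induction, $T_k\subseteq S_k$ for $k_0<k\le t$.

Take $v_0\in T_{k_0+1}$ and a shortest path $v_0,v_1,\dots,s$. Then $v_j\in I_{k_0+1-j}$, so Lemma 2(a) gives $w_{v_j}\le LQ^{\gamma^j}$. The path is therefore enumerated, and $s$ is a suspect. It reports time 0 unless it is silent, which happens with probability $p$, independently of $\mathcal E$. ∎

For comparison, the guarantee in [1] on a $d$-ary transmission tree, from distance $l$, is $(1-p)(1-p(1-1/d))^{l-1}$. HIS has no such decay in $l$, since it does not need the intermediate patients to report a time.

#### 1.3.3 Lower bound on test queries

**Theorem 2.** Let $\omega\to\infty$. Suppose an algorithm knows the graph, the weights, the delays and the set of silent vertices. If it makes at most $T=\exp(\sqrt{\log n}/\omega)$ adaptive tests and returns a list of at most $T$ vertices, then, conditionally on $\mathcal E$, the list contains $s$ with probability $o(1)$.

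*Proof.* We may assume $p=0$. The plan is to show that a typical source is screened by a hub $u$, in the sense that any given test almost always returns $d(s,u)+d(u,v)$.

Fix $\kappa'\in(\kappa,1+\alpha)$ and $\eta=\min\{(1-\gamma)/100,\alpha/4\}$. A *type* consists of integers $k\ge1$ and $j\ge0$ with $k+j\le R$, and powers of two $y,Y$ with
$$\ell/\omega^{1/2}\le\log y\le\ell/\omega^{1/4},\qquad1\le Y\le n^\eta .$$
There are at most $L^3$ types. Put $b_r=Ly^{\gamma^r}$. A path $v_0,\dots,v_i$ is *descending* if $i\le R$ and $w_{v_r}\le b_r$ for all $r$.

Given a type and a vertex $u$, let $A(s)$ be the ball of radius $k+j$ around $s$ in $G-u$. We say that $u$ *screens* $s$ with this type if the following hold.

- **(S1)** We have $w_u\ge y/4$ and $d(s,u)=k$. Some shortest path from $u$ to $s$ is descending and starts with a fast edge $uu_s$. At most $y^{\kappa'}$ vertices are endpoints of descending paths that start with this edge.
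- **(S2)** The vertices at distance exactly $j$ from $u$ have total weight in $[Y,2Y)$, and $w(A(s))\le Ye^{-\ell}$.
- **(S3)** Every path from $s$ of delay at most $k+j$ has weight product at most $n^{1/50}$.
- **(S4)** No connected subgraph with at most $4R+4$ vertices and weight product at most $n^{4/50}$ contains both $s$ and a cycle.

*Step 1: w.h.p. on $\mathcal E$, the source is screened.* Let $a\to\infty$ so slowly that $\Lambda=e^{a^2}$ satisfies $(2/\alpha)^{\Lambda^2+3}\le\omega^{1/5}$. Let $k_0$ be the first time with $\log Z_{k_0}\ge\ell/\omega^{1/2}$.

Suppose that $k>k_0$ and $Z_{k-1}\le\min\{3\Delta_{k-1},e^\ell\}$. By (2), we can choose $x_0=CZ_{k-1}^{1/\alpha}\ge Z_{k-1}$ so that $P(\Delta_k>x_0\mid\mathcal F_{k-1})\le1/2$. Put $x=2\Lambda x_0$. For $u\in V_x\setminus I_{k-1}$, consider the event that $u$ has a fast edge to a vertex infected at time $k-1$, while the other vertices infected at time $k$ weigh at most $x_0$ in total. These events are disjoint, and each has conditional probability at least $c\Delta_{k-1}x/n$. Their union has probability at least $c\Delta_{k-1}x^{-\alpha}\ge c/\Lambda$.

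By Lemma 2(c), $\log Z_k\le\ell/\omega^{3/10}$ for all $k\le k_0+\lceil\Lambda^2\rceil$. With Lemma 2(b), it follows that one of these events occurs in this period w.h.p. Let $k$ be the first time that one does, let $u$ be its vertex, and let $y$ be the power of two in $[Z_k,2Z_k)$. Then
$$Z_k-w_u\le w_u/\Lambda\qquad\text{and}\qquad w_u\ge y/4.$$
By Lemma 2(a), a shortest path from $u$ to $s$ through the fast edge is descending.

To finish (S1), cut any descending path that starts with $uu_s$ at its last vertex in $I_{k-1}$. Such a vertex exists because $u_s\in I_{k-1}$. The $r$-th vertex after the cut lies outside $I_{k-1}$ and has weight at most $b_{r+1}$. For fixed $k,y$, given $\mathcal F_{k-1}$ with $Z_{k-1}\le b_1$, the expected number of such final segments is at most
$$b_1\sum_{i=0}^{R}\prod_{r=1}^{i}Cb_{r+1}^{1-\alpha}\le L^{O(R)}y^\kappa ,$$
by (1). Since $R\log L=o(\log y)$, Markov's inequality and a union bound over $k,y$ give (S1).

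Let $k+j$ be the last time with $Z_{k+j}\le n^\eta$. Applying (4) at time $k+j+1$ gives $\alpha^{-j}\ge\ell$. Applying (5) in $G$ and (4) in $G-u$ gives
$$\log\frac{\Delta_{k+j}}{w(A(s))}\ge\alpha^{-j}(a^2-Ca)\ge2\ell .$$
A vertex outside $A(s)$ that is infected at time $k+j$ is at distance exactly $j$ from $u$. So the vertices at that distance weigh between $\Delta_{k+j}/2$ and $n^\eta$, and (S2) holds for some $Y$.

By Lemma 2(a), the product in (S3) is at most $L^{R+1}n^{\eta/(1-\gamma)}\le n^{1/50}$.

If (S4) fails, then $s$ starts a path on $i\le4R+4$ vertices, of weight product at most $n^{4/50}$, whose last vertex has an extra edge back to the path. There are at most $in^i$ such configurations in the complete graph. Each has $i$ edges and maximum degree at most 3, so it is present with probability at most $n^{12/50-i}$. The expected number of vertices that violate (S4) is therefore $o(n)$.

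*Step 2: the sets $A(s)$ rarely overlap.* Suppose that $u$ screens $s$ and $s'$ with the same type, and that $z\in A(s)\cap A(s')$. Take the paths from $s$ and $s'$ to $u$ given by (S1), and shortest paths from $s$ and $s'$ to $z$ in $G-u$. By (S3) and (S4), their union has no cycle. Hence $u_s=u_{s'}$. By (S1), each $A(s)$ meets $A(s')$ for at most $y^{\kappa'}$ such sources $s'$.

*Step 3: two properties of the graph.* We claim that w.h.p. the following hold for all $u,v$, all types, and all $0\le i\le n^2$, where $B=B(v,i)$.

- **(P1)** If the vertices at distance exactly $j$ from $u$ have total weight in $[Y,2Y)$, and $i\le d(u,v)-j-2$, then $w(B)\le nL^2/Y$.
- **(P2)** Suppose that $u\notin B$ and $w(B)\le nL^2/Y$. Consider the balls in $G-B-u$, of radius 0 or $k+j$, whose centers are endpoints of descending paths from $u$ in $G-B$. Let $\mathcal A$ consist of those of weight at most $Ye^{-\ell}$. Then no $\lceil L\rceil$ pairwise disjoint members of $\mathcal A$ all have a neighbor in $B$.

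For (P1), explore $B(u,j)$ and then reveal $G-B(u,j)$. The latter graph has at most $n^2$ distinct balls. Any of them that weighs more than $nL^2/Y$ has a fast edge to a vertex at distance $j$ from $u$, except with probability $e^{-\beta L^2}$. Here we used $2YM\le n$. If $i\le d(u,v)-j-2$, then $B$ is a ball of this graph and has no such edge.

For (P2), the degree bound gives $|\mathcal A|\le L^{O(R)}y^{1/(1-\gamma)}\le e^{\ell/4}$. Explore $B$ and then reveal $G-B$, which determines $\mathcal A$. Each member has a neighbor in $B$ with probability at most $L^2e^{-\ell}$, independently for disjoint members. So when $|\mathcal A|\le e^{\ell/4}$, the property fails with probability at most $(L^2e^{-3\ell/4})^{L}$. Both failure probabilities are small enough for the union bound.

*Step 4: each test distinguishes few sources.* Fix $u$, a type, and a vertex $v$. Call a source $s$ screened by $u$ with this type *visible* if $d(s,v)\ne k+d(u,v)$. For a visible source, $d(s,v)<k+d(u,v)<\infty$, and every shortest path from $s$ to $v$ avoids $u$. We claim that at most $\lceil L\rceil y^{\kappa'}$ sources are visible.

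If $d(u,v)\le j+1$, then $v\in A(s)$ for every visible $s$, and Step 2 proves the claim.

Otherwise, put $i=d(u,v)-j-2$ and $B=B(v,i)$. Then $w(B)\le nL^2/Y$ by (P1), and $B$ contains neither $u$ nor $u_s$. For each visible $s$, we find a member of $\mathcal A$ that lies in $A(s)$ and has a neighbor in $B$.

- If the descending path from $u$ to $s$ meets $B$, take the single vertex just before its first entry.
- If it does not, take the ball of radius $k+j$ around $s$ in $G-B-u$. On a shortest path from $s$ to $v$, let $z$ be the vertex just before the first entry into $B$. Since $d(z,v)\ge i+1$ and $d(s,v)\le k+j+i+1$, this ball contains $z$.

If the claim failed, Step 2 would let us choose $\lceil L\rceil$ visible sources with disjoint sets $A(s)$. This contradicts (P2).

*Step 5: counting.* Fix the graph, the delays, the names, $h$ and the algorithm's random choices. All of these are independent of $s$. For each $u$ and each type, run the algorithm for at most $T$ tests with the answers $k+d(u,\cdot)$. A source screened by $u$ with this type produces this same run unless it is visible at one of the tested vertices. So the algorithm succeeds for at most $T+T\lceil L\rceil y^{\kappa'}$ of these sources.

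At most $Cny^{-1-\alpha}$ vertices $u$ have $w_u\ge y/4$. Summing over $u$ and the types, the number of screened sources on which the algorithm succeeds is at most
$$CnL^4T\exp\big(-(1+\alpha-\kappa')\ell/\omega^{1/2}\big)=o(n).$$
Together with Step 1, this proves the theorem. ∎

#### 1.3.4 Lower bound on contact queries

**Theorem 3.** For every fixed $\varepsilon>0$, an algorithm with $n_{test}\le n^{o(1)}$ and $n_{cont}\le n^{\nu-\varepsilon}$ has $P(Success)=o(1)$.

*Proof.* We may assume that $p=0$ and that the algorithm is deterministic. Call a vertex *opened* once it has received a contact query. We may also assume that $h$ is opened first, that no vertex is opened twice, and that every vertex is opened before it is tested or returned.

Fix $\rho>0$ sufficiently small, so that at most $N=K^\alpha n^{-4\rho}$ vertices are opened. Put $\lambda=K^\alpha n^{-3\rho}$ and $W=Kn^{-\rho/2}$. In this proof $x,y,z$ denote vertices, and $\lesssim$ hides factors $n^{o(1)}$.

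*Step 1: the early part of the epidemic.* Let $m$ be the first time with $\Delta_m\ge Mn^{2\rho}$. Put $I=I_m$ and $\xi=n/\Delta_m$. We claim that w.h.p. on $\mathcal E$,
$$m\le R,\qquad w(I)\lesssim n/\xi,\qquad K^\alpha n^{-2\rho}\le\xi\le Kn^{-2\rho}.\tag{8}$$

By Step 2 of Theorem 1, a vertex of weight at least $K/Q^6$ is infected by time $O(\log L)$. By Lemma 1(ii), fast edges lead from it into $V_K$, then into $V_{M/L^{3/\alpha}}$, and then to vertices of $V_K$ of total weight at least $MK^{1-\alpha}/L^{O(1)}$. This gives $m\le R$, and hence $Z_m\le(R+1)\Delta_m$. Moreover,
$$E[\Delta_{k+1}\mid\mathcal F_k]\le\sum_vw_v\min\{1,Z_kw_v/n\}\le Cn(Z_k/n)^\alpha .$$
Markov's inequality for $k<R$, together with $Z_{m-1}\le RMn^{2\rho}$, gives the lower bound on $\xi$. The upper bound holds by definition.

From now on, condition on an $\mathcal F_m$ that satisfies (8). Since $s\in I$, it suffices to show that w.h.p. no vertex of $I$ is opened.

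*Step 2: balls that avoid $I$.* For $v\notin I$, let $U_i(v)=B(v,t_v-m-2-i)$. This is empty if the radius is negative, and it is the component of $v$ if $t_v=\infty$. With probability at least $1-n^{-10}$, the following hold for all $v\notin I$.

- **(B1)** $w(U_0)\le L^2\xi$. Also, if $w_v>L^2\xi$, then $v$ has two fast edges to vertices infected at time $m$.
- **(B2)** $w(U_{i+1})\le2L^2w(U_i)^\alpha$ for all $i\ge0$. In particular, $w(U_1)\lesssim\xi^\alpha$.
- **(B3)** The vertices of weight at most $\lambda$ in $U_0$ have total weight $\lesssim\xi^\alpha\lambda^{1-\alpha}$.

For (B1), note that $U_0$ is a ball of $G-I$ with no fast edge to $I$. Reveal $G-I$. Each of its at most $n^2$ balls $B$, including single vertices, has in expectation at least $\beta\min\{w(B),K\}/\xi$ fast edges to the vertices infected at time $m$. Now apply Chernoff's bound.

For (B2), we may assume that $U_i\ne\emptyset$. Let $b$ be the power of two in $[w(U_i),2w(U_i))$. Then $U_{i+1}$ is a ball of $G-I-V_{2b}$ with no fast edge to $V_{2b}\setminus I$. Since $b\le2L^2\xi$, (8) gives $w(V_{2b}\setminus I)\ge cnb^{-\alpha}$. The same argument, with a union bound over $b$, gives $w(U_{i+1})\le L^2b^\alpha$.

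For (B3), explore from $v$ in $G-I$. When the current ball is $B$, the vertices of weight at most $\lambda$ reached next have total weight at most $Cw(B)\lambda^{1-\alpha}+\lambda L^2$, except with probability $e^{-cL^2}$. Only radii up to $n^2$ matter, apart from an exponentially unlikely event. Apply this with $B=U_1$, and use $\lambda\le\xi$. If $U_1$ is empty, then $U_0\subseteq\{v\}$ and the claim is immediate.

At any moment of the run, call an edge *pivotal* if it has an endpoint outside $I$ and deleting it changes the infection time of a vertex tested so far. Such an edge lies on every shortest path from $s$ to that vertex. By (B2), $|U_R(v)|\le L^{O(1)}$. A shortest path from $s$ to $v$ has at most $m+R+2$ vertices outside $U_R(v)$. Hence **only $n^{o(1)}$ edges ever become pivotal**. By (B1), the later-infected endpoint of each of them has weight at most $L^2\xi$.

*Step 3: removing an edge without changing the run.* Call the run *clean* at a given moment if the opened vertices lie outside $I$, their total weight is at most $W$, and the edges incident with them form a tree. At a clean moment, an edge is *removable* if it is not pivotal, has an endpoint outside $I$, and does not join two opened vertices.

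An outcome $\Gamma$ specifies the graph, the delays, $h$ and the names. We remove such an edge from $\Gamma$ as follows.

- If neither endpoint is opened, delete the edge.
- If the edge is $uu'$ with $u$ opened, choose an isolated vertex $u''\in V_1$. Replace $uu'$ by $uu''$ with the same delay, and exchange the names of $u'$ and $u''$.

The new outcome $\Gamma'$ has the same $\mathcal F_m$, the same answers so far, and the same opened vertices. Pivotal edges stay pivotal.

Fix a moment, such as just before the $i$-th test or just before or after the $i$-th opening. Let $\phi(y,z,\Gamma)\ge0$ vanish unless $w_y\le K/2$, so that $q_{yz}\le1/2$. On the left sides of (9) and (10) we restrict to outcomes that satisfy Lemma 1. Then
$$E\Big[1_{\rm clean}\sum_{(y,z)\text{ removable}}\min_{\Gamma'}\phi(y,z,\Gamma')\Big]\le CL\,E\Big[1_{\rm clean}\sum_{(y,z)}\phi(y,z,\Gamma)\frac{w_yw_z}{n}\Big].\tag{9}$$
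Indeed, for a deletion, the outcomes leading to a given $\Gamma'$ and a given pair have total probability at most $2q_{yz}P(\Gamma')$. For a replacement, $P(\Gamma)\le2w_{u'}P(\Gamma')$, and each $\Gamma$ has at least $cn$ images. Given $\Gamma'$ and the pair, there are at most $\deg u\le CLw_u$ preimages, one for each choice of $u''$.

If $u'$ is the vertex about to be opened, then $\Gamma'$ determines both $u$ and $u''$. So for any set $X=X(\Gamma)$ that can only grow under removal,
$$P(\text{clean, and the next opened vertex is in }X\text{ and is reached by a non-pivotal edge})\le C\,E[w(X)]/n.\tag{10}$$
In all applications below, outcomes that violate (B1)–(B3) contribute $o(1)$ in total to the right sides.

Call an edge *known* if it is pivotal or joins two opened vertices. We show that w.h.p. the run stays clean and the known edges form a forest throughout. Both properties hold w.h.p. after $h$ is opened, since w.h.p. $h\notin I$ and $w_h\le L$.

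*Step 4: tests.* Suppose that testing $v$ at a clean moment makes a new edge $yz$ known, where $t_z<t_y$. Then $y\notin I$, and the edge was removable just before the test. Removing it increases $t_v$ but leaves a path of delay $t_v-t_y$ from $y$ to $v$. Hence in $\Gamma'$ we have $y\in U_0(v)$, and even $y\in U_1(v)$ if $z\notin I$. By (9) and (B1)–(B3), each test creates an edge of the following kinds with the stated probability.

- **(a)** $z\in I$ and $w_y\le\lambda$. The probability is $\lesssim\xi^\alpha\lambda^{1-\alpha}w(I)/n\lesssim n^{-\rho(1-\alpha)}$.
- **(b)** $z\notin I$ and $w_z>\xi n^\rho$. The probability is $\lesssim\xi^\alpha(\xi n^\rho)^{-\alpha}=n^{-\alpha\rho}$.
- **(c)** $z$ is opened or is an endpoint of a previously pivotal edge. These vertices weigh $\lesssim M$ in total, so the probability is $\lesssim\xi M/n\le n^{-2\rho}$.

There are $n^{o(1)}$ tests, so w.h.p. none of these occurs.

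The new known edges of one test all lie on a single shortest path. If they completed a cycle of known edges, then the new edge of that cycle nearest to $s$ would be of kind (c). So tests preserve the forest property.

*Step 5: the next opened vertex.* At a clean moment, let $x$ be about to be opened. It lies in the list of a unique opened vertex $y$.

First consider all openings at which $yx$ is not pivotal. By (10), the probability that some such $x$ lies in $I$ is $\lesssim N/\xi\le n^{-2\rho}$. The probability that some such $x$ is an endpoint of a pivotal edge is $\lesssim NM/n=N/K$. Applying (10) to single vertices, and truncating as in (2), shows that these vertices weigh more than $W/2$ in total with probability at most $CNW^{-\alpha}=o(1)$.

Now suppose that $yx$ is pivotal. If $x\in I$, then $w_y>\lambda$, since (a) did not occur. In that case $y$ has at least $c\lambda-N$ unopened neighbors. Their names can be permuted without changing the run, so $x$ is uniform among them. Only $n^{o(1)}$ of them are joined to $y$ by pivotal edges. Over all openings, this case has probability $\lesssim N/\lambda=n^{-\rho}$.

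If $yx$ is pivotal and $x\notin I$, then $w_x\le\xi n^\rho$. This follows from the exclusion of (b) when $t_x<t_y$, and from Step 2 when $t_x>t_y$. These vertices weigh $\lesssim Kn^{-\rho}$ in total, which is $o(W)$.

Thus w.h.p. each new vertex $x$ is outside $I$, the opened weight including $x$ stays at most $W$, and the known edges together with $yx$ form a forest.

*Step 6: the contact lists do not collide.* We first bound the weight of the seen vertices. Apply (9) just after each opening, with $\phi=w_z$ when $y$ is the vertex just opened and $\phi=0$ otherwise. The vertices first seen through non-pivotal edges at clean moments have expected total weight at most $CLWM^{1-\alpha}=o(M)$. Those first seen through pivotal edges weigh $\lesssim M$. So w.h.p. the seen vertices weigh at most $Mn^{\rho/4}$ at all clean moments.

The only remaining way to lose cleanliness is that $x$ has a previously seen neighbor $z\ne y$. By the tree property, $z$ is unopened and lies in the list of an opened vertex $y'$. The edges $xz$ and $zy'$ close a cycle with $yx$ and known edges, so they are not both pivotal.

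- Suppose that $xz$ is not pivotal. Apply (9) to the pairs $(x,z)$ with $z$ seen, restricted to the bounds on opened and seen weight proved above. Deleting $xz$ preserves these bounds. Summed over all openings, the probability is $\lesssim WMn^{\rho/4}/n=n^{-\rho/4}$.
- Suppose that $xz$ is pivotal. Apply (9) to the pairs $(y',z)$ with $y'$ opened and $xz$ pivotal. Each pivotal edge is counted at no more than two openings. The total probability is $\lesssim WM/n=n^{-\rho/2}$.

Hence w.h.p. the run stays clean, and $s$ is never opened. ∎

### 1.4 Comparison with Earlier Methods

Theorems 1 and 2 settle the cost question of [1] on $G$ when tests are expensive. If $c_{test}\ge n^\nu c_{cont}$, the optimal cost is $c_{test}\exp(\Theta(\sqrt{\log n}))$, in the sense of Section 1.1. By Theorem 3, a method that makes only $n^{o(1)}$ contact queries per test cannot succeed with $n^{o(1)}$ tests. This includes the local search algorithm LS of [2], which traces only patients whom it has tested.

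The guarantees in [1, 2] concern trees or tree approximations, and the query bounds in [1] grow linearly with the degree. With a known graph, the adaptive test complexity is $\Theta(\log\log n)$ on a path with Gaussian delays of constant variance [3]. For deterministic spreading on connected Erdős–Rényi graphs, it is within a constant factor of the metric dimension [4]. We know of no earlier determination of its order for networks whose degrees have infinite variance.

Several ingredients have earlier sources. Doubly exponential growth is due to Davies [6] for branching processes, and climbing through weight classes is standard for power-law graphs [5, 7]. Lemmas 2 and 3 are versions of these facts. The amplification of an early advantage between two infections, which underlies Theorem 2, was studied by van der Hofstad and Komjáthy [7]. Walks are used to find hubs in [8, 9]. Basu et al. [10] prove a polynomial query lower bound for finding paths in Chung–Lu graphs, in a model without infection times. Step 3 of Theorem 3 is an instance of the classical switching method.

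Our results are asymptotic, and we report no simulations. The trade-off with polynomially many tests remains open.
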